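\documentclass[12pt]{article}
\usepackage[margin=1.04in]{geometry}
\usepackage{mathtools,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\newcommand{\NBE}{\textup{NBE}}
\newcommand{\EBE}{\textup{EBE}}
\newcommand{\EMBE}{\textup{EMBE}}
\newcommand{\TBE}{\textup{TBE}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Short Comparison of Mixed and Tropical\\ Backward Errors for Polynomial Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the two implications, due to Telen, Timme and Van Barel, between the element-wise mixed and the tropical backward error of approximate polynomial roots. For polynomials with nonzero coefficients, a small mixed error forces a small tropical error, with no assumption on the roots. The converse holds when the roots are well-conditioned, and in particular when two terms of the polynomial are sufficiently dominant at each root. We also show that the unrestricted converse, which was conjectured, fails in degree four.
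\end{abstract}

\section{Introduction}
This article is about two ways of judging a list $\hat X=(\hat x_1,\ldots,\hat x_d)$ of nonzero complex numbers as an approximation to the roots $X=(x_1,\ldots,x_d)$ of
$$f=c_0+c_1x+\cdots+c_dx^d=c_d(x-x_1)\cdots(x-x_d),\qquad c_0c_d\neq0,\quad d\ge2.$$
Both start from the polynomial $\hat f=\sum_i\hat c_ix^i=c_d(x-\hat x_1)\cdots(x-\hat x_d)$. The classical ways of comparing $\hat f$ with $f$ are the \emph{norm-wise} and, for nonzero coefficients, the \emph{element-wise backward error},
$$\NBE(\hat X)=\frac{\|\hat c-c\|_2}{\|c\|_2},\qquad \EBE(\hat X)=\max_i\frac{|\hat c_i-c_i|}{|c_i|}.$$
The first can overlook large relative changes in small coefficients. The second cannot always be made of the order of the unit round-off $u$, even for quadratics, as Mastronardi and Van Dooren showed in \cite{MVD}. They proposed the \emph{element-wise mixed backward error} (EMBE), which permits a small relative change of $\hat X$ before the coefficients are compared. In \cite{TVB}, Tisseur and Van Barel keep $\hat X$ fixed and measure $\hat c_i-c_i$ against the Newton polygon of $f$. This gives the \emph{tropical backward error} (TBE). We recall both definitions in Section~\ref{sec:def}.

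Telen, Timme and Van Barel \cite{TTV} compare these two measures. They assume that the exact, approximate and tropical roots have matching orders of magnitude, and show that $\EMBE(\hat X)=O(u)$ implies $\TBE(\hat X)=O(u)$ \cite[Theorem 1.1]{TTV}. They obtain the converse when, in addition, two terms of $f$ dominate all others at each root \cite[Theorem 1.2]{TTV}. Here, as everywhere below, such an implication means that the constants may depend on $d$ but not on $f$. We prove both results with explicit constants and without the assumption on orders of magnitude.

\begin{theorem}\label{thm:first}
Let all coefficients of $f$ be nonzero. If $\EMBE(\hat X)=\eps\le 1/(d^2+1)$, then $\TBE(\hat X)\le 2(d^2+1)\eps$.
\end{theorem}

Vanishing coefficients are covered by Theorem~\ref{thm:forward} and Remark~\ref{rem:zero}.

\begin{theorem}\label{thm:second}
Suppose that at each root $\xi$ of $f$, all but at most two of the numbers $|c_i\xi^i|$ are at most $1/(2d^2)$ times the largest one. If $\TBE(\hat X)=\eps\le1/(48d^4)$, then $\EMBE(\hat X)\le12d\eps$.
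\end{theorem}

The factor $1/(2d^2)$ quantifies the symbol `$\ll$' in the hypothesis of \cite{TTV}. We will see that no factor independent of $d$ would do, and that the proof only needs the roots to be well-conditioned. For nonzero coefficients, the resulting picture is
\begin{equation}\label{eq:diagram}
\EBE=O(u)\ \Longrightarrow\ \EMBE=O(u)\ \Longrightarrow\ \TBE=O(u)\ \Longrightarrow\ \NBE=O(u),
\end{equation}
where the first arrow is immediate and the middle arrow can be reversed for well-conditioned roots. It is conjectured in \cite[Section 4]{TTV} that it can always be reversed. We give a counterexample.

The proof of the first implication in \cite{TTV} expands the elementary symmetric functions of the roots, counts their dominant terms and matches these with products of tropical roots. We move one root at a time instead, and each step is a division by a linear factor. The proof of the converse in \cite{TTV} estimates all derivatives of $f$ and bounds the Newton polygon of an auxiliary polynomial, whose tropical roots are again assumed to predict its classical roots. We use the first derivative and one circle around each root. Tropical roots appear in neither of our arguments.

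The tools are not new. The description of the Newton polygon in Lemma~\ref{lem:hull} is that of \cite[Theorem 1]{TVB}. Dividing by a linear factor from either end, as in Lemma~\ref{lem:move}, is the idea behind the composite deflation of Peters and Wilkinson \cite{PW}. The resulting bound on the quotient is a familiar height estimate, and the same two Horner sums occur in recent work on backward errors of individual eigenpairs \cite{Per}. That two dominant terms make a root well-conditioned, and that the converse can be reduced to a forward error bound, was observed in \cite{TTV}. We obtain that bound by the standard device of following the roots along a segment of polynomials, as in \cite[Appendix A]{Ost}.

Section~\ref{sec:def} expresses the TBE through a family of norms. Section~\ref{sec:proofs} contains the proofs of the two theorems. The counterexamples, on which these proofs do not depend, are in Section~\ref{sec:examples}.

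\section{Backward Error and the Maximum Term}\label{sec:def}
We use the definitions of \cite[Section 3]{TTV}.

\begin{definition}[Element-wise mixed backward error]\label{def:embe}
$\EMBE(\hat X)$ is the least $\eps\ge0$ for which there is a polynomial $\tilde f=\sum_i\tilde c_ix^i=c_d(x-\tilde x_1)\cdots(x-\tilde x_d)$, with all $\tilde x_j\neq0$, such that for all $j$ and $i$
$$|\hat x_j-\tilde x_j|\le\eps|\tilde x_j|,\qquad
|\tilde c_i-c_i|\le\begin{cases}\eps|c_i|,&c_i\ne0,\\ \eps,&c_i=0.\end{cases}$$
\end{definition}

Let $\log h_i$ be the height at $i$ of the upper convex hull of the points $(k,\log|c_k|)$ with $c_k\neq0$. Thus $h_i\ge|c_i|$. In terms of the constants $r_i$ of \cite{TTV}, we have $h_i=r_i|c_i|$ if $c_i\ne0$ and $h_i=r_i$ otherwise.

\begin{definition}[Tropical backward error]
$\TBE(\hat X)=\max_i|\hat c_i-c_i|/h_i$.
\end{definition}

For $t>0$, the \emph{maximum term} of a polynomial $p=\sum_ip_ix^i$ is
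$$\mu_t(p)=\max_i|p_i|\,t^i.$$
Each $\mu_t$ is a norm. The next lemma says that the TBE is the largest relative error of $\hat f$ in these norms.

\begin{lemma}\label{lem:hull}
Let $\deg p\le d$ and $\eps\ge0$. Then $|p_i|\le\eps h_i$ for all $i$ if and only if $\mu_t(p)\le\eps\mu_t(f)$ for all $t>0$.
\end{lemma}
\begin{proof}
The upper hull is the pointwise minimum of the lines lying on or above all the points $(k,\log|c_k|)$. The lowest such line of slope $-\log t$ is $k\mapsto\log\mu_t(f)-k\log t$. Hence $h_i=\min_{t>0}\mu_t(f)t^{-i}$, and both conditions say that $|p_i|t^i\le\eps\mu_t(f)$ for all $i$ and $t$.
\end{proof}

Taking $p=\hat f-f$ and $t=1$ already gives the last arrow in \eqref{eq:diagram}, since
$$\|\hat c-c\|_2\le\sqrt d\,\mu_1(\hat f-f)\le\sqrt d\;\TBE(\hat X)\,\mu_1(f)\le\sqrt d\;\TBE(\hat X)\,\|c\|_2.$$

\section{Comparison for Polynomials of Any Degree}\label{sec:proofs}

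\subsection{A Small Mixed Error implies a Small Tropical Error}
We first determine the effect of moving a single root.

\begin{lemma}\label{lem:move}
Let $g=(x-a)q$ have degree $d$, with $a\ne0$, and let $g^*=(x-b)q$ with $|b-a|\le\eps|a|$. Then $\mu_t(g^*-g)\le d\eps\,\mu_t(g)$ for all $t>0$.
\end{lemma}
\begin{proof}
Since $g^*-g=(a-b)q$, it is enough to show that $\mu_t(aq)\le d\mu_t(g)$. The coefficients satisfy $g_k=q_{k-1}-aq_k$, where $q_{-1}=q_d=0$. For $0\le i<d$, telescoping in the two directions gives
$$aq_it^i=\sum_{k=i+1}^{d}g_kt^k\Bigl(\frac at\Bigr)^{k-i}=-\sum_{k=0}^{i}g_kt^k\Bigl(\frac at\Bigr)^{k-i}.$$
Use the first sum if $|a|\le t$ and the second if $|a|>t$. The chosen sum has at most $d$ terms, each of modulus at most $\mu_t(g)$.
\end{proof}

To allow for vanishing coefficients, let $\lambda$ be the maximum of $1$ and the numbers $1/h_i$ with $c_i=0$. In particular, $\lambda=1$ if no coefficient vanishes.

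\begin{theorem}\label{thm:forward}
If $\EMBE(\hat X)=\eps$, then $\TBE(\hat X)\le(1+\lambda\eps)(1+d\eps)^d-1$.
\end{theorem}
\begin{proof}
Take $\tilde f$ as in Definition~\ref{def:embe}, and pass from $\tilde f$ to $\hat f$ by replacing $\tilde x_j$ with $\hat x_j$ for $j=1,\ldots,d$ in turn. By Lemma~\ref{lem:move}, each step changes the current polynomial by at most $d\eps$ times its norm $\mu_t$, and so multiplies this norm by at most $1+d\eps$. Adding up the changes, we find
\begin{equation}\label{eq:steps}
\mu_t(\hat f-\tilde f)\le\sum_{j=0}^{d-1}d\eps(1+d\eps)^j\mu_t(\tilde f)=\bigl((1+d\eps)^d-1\bigr)\mu_t(\tilde f).
\end{equation}
Also $|\tilde c_i-c_i|\le\lambda\eps h_i$ for all $i$, so $\mu_t(\tilde f-f)\le\lambda\eps\mu_t(f)$ by Lemma~\ref{lem:hull}. Therefore
$$\mu_t(\hat f-f)\le\Bigl[\bigl((1+d\eps)^d-1\bigr)(1+\lambda\eps)+\lambda\eps\Bigr]\mu_t(f)$$
for all $t>0$, and Lemma~\ref{lem:hull} gives the claim.
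\end{proof}

For $\lambda=1$ the bound is at most $e^{(d^2+1)\eps}-1$. Since $e^y-1\le2y$ on $[0,1]$, this proves Theorem~\ref{thm:first}.

\begin{remark}\label{rem:zero}
The factor $\lambda$ comes from the absolute tolerance that Definition~\ref{def:embe} grants to vanishing coefficients, and it cannot be omitted. For $f=\eta(x^2-1)$ with $\eta>0$ and $\hat X=(2,-1/2)$, the EMBE is at most $3\eta/2$ while the TBE equals $3/2$. So the final bound on the TBE in \cite[Theorem 3.1]{TTV} also needs such a factor when coefficients vanish.

The coefficient-wise estimates of that theorem hold without $\lambda$. Assume, as is done there, that $|\hat x_j|\le K|x_j|$ for some constant $K$, and let $\eps\le1/2$. Then $|\tilde x_j-x_j|\le(2K+1)|x_j|$, so $d$ applications of Lemma~\ref{lem:move} give $\mu_t(\tilde f)\le(1+d(2K+1))^d\mu_t(f)$. By \eqref{eq:steps} and Lemma~\ref{lem:hull}, $|\hat c_i-\tilde c_i|\le C\eps h_i$ with $C$ depending only on $d$ and $K$. Hence $|\hat c_i-c_i|$ is at most $\eps(1+Cr_i)|c_i|$ if $c_i\neq0$, and at most $\eps(1+Cr_i)$ if $c_i=0$.
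\end{remark}

\subsection{The Converse for Well-conditioned Roots}
In this subsection the coefficients $c_1,\ldots,c_{d-1}$ may vanish. We say that $f$ has \emph{condition at most} $\kappa\ge1$ if
$$\mu_{|\xi|}(f)\le\kappa\,|\xi f'(\xi)|\qquad\text{for every root $\xi$ of $f$.}$$

\begin{lemma}\label{lem:cond}
Under the hypothesis on $f$ in Theorem~\ref{thm:second}, $f$ has condition at most $2$.
\end{lemma}
\begin{proof}
Fix a root $\xi$ and put $M=\mu_{|\xi|}(f)$. Choose $\alpha\ne\beta$ such that $|c_\beta\xi^\beta|=M$ and $|c_i\xi^i|\le M/(2d^2)$ for $i\ne\alpha,\beta$. As $f(\xi)=0$,
\[
|\xi f'(\xi)|=\Bigl|\sum_{i=0}^d(i-\alpha)c_i\xi^i\Bigr|\ge M-(d-1)\,d\,\frac{M}{2d^2}\ge\frac M2.\qedhere
\]
\end{proof}

We use the continuity of roots in the following standard form \cite[Chapter II, Theorem 5.2]{Kato}. If the coefficients of a polynomial of constant degree $d$ depend continuously on a parameter in $[0,1]$, then its roots, with multiplicity, are given by $d$ continuous functions of the parameter.

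\begin{theorem}\label{thm:converse}
Let $f$ have condition at most $\kappa$. If $\TBE(\hat X)=\eps\le1/(12\kappa^2d^4)$, then the roots of $f$ can be numbered so that $|\hat x_j-x_j|\le6\kappa d\eps|x_j|$ for all $j$. In particular, $\EMBE(\hat X)\le6\kappa d\eps$.
\end{theorem}
\begin{proof}
We may assume $\eps>0$. Put $\rho=6\kappa d\eps$, so that $d^3\rho\le1/(2\kappa)$ and in particular $d\rho\le1$. For $|w|=\rho$ and $0\le i\le d$ we then have
$$|1+w|^i\le e<3,\qquad |(1+w)^i-1-iw|\le e^{i\rho}-1-i\rho\le d^2\rho^2.$$
Let $\xi$ be a root of $f$, $M=\mu_{|\xi|}(f)$ and $z=\xi(1+w)$. Since $f(\xi)=0$,
$$|f(z)|=\Bigl|w\,\xi f'(\xi)+\sum_{i=2}^dc_i\xi^i\bigl((1+w)^i-1-iw\bigr)\Bigr|\ge\Bigl(\frac\rho\kappa-d^3\rho^2\Bigr)M\ge\frac{\rho M}{2\kappa}=3d\eps M.$$
On the other hand, Lemma~\ref{lem:hull} with $t=|\xi|$ gives
$$|\hat f(z)-f(z)|\le\sum_{i=0}^{d-1}|\hat c_i-c_i|\,|\xi|^i\,|1+w|^i<3d\eps M.$$
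Thus none of the polynomials $f+\theta(\hat f-f)$, $0\le\theta\le1$, vanishes on the circle $|z-\xi|=\rho|\xi|$. They all have leading coefficient $c_d$, so their roots form $d$ continuous paths from $X$ to $\hat X$. Number the roots of $f$ so that the path ending at $\hat x_j$ starts at $x_j$. This path cannot meet the circle around $x_j$, and therefore $|\hat x_j-x_j|<\rho|x_j|$. For the last statement, take $\tilde f=f$ in Definition~\ref{def:embe}.
\end{proof}

Theorem~\ref{thm:second} is the case $\kappa=2$, by Lemma~\ref{lem:cond}.

\section{Counterexamples}\label{sec:examples}
The converse can fail near an even polynomial with double roots at $\pm1$. A small TBE allows the two double roots to split by different amounts, whereas a small EMBE does not.

\begin{proposition}\label{prop:counter}
Let $p=(x^2-1)^2q$ have degree $d$, where $q$ is an even polynomial with $q(0)q(1)\ne0$. For small $s>0$, let $f=p+s^3(x+x^2+\cdots+x^{d-1})$, and let $\hat X$ consist of $1\pm s^2$, $-1\pm s$ and the roots of $q$. Then all coefficients of $f$ are nonzero, $\TBE(\hat X)=O(s^2)$, and $\EMBE(\hat X)\ge\gamma s$ for some $\gamma>0$ depending only on $p$.
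\end{proposition}
\begin{proof}
The first statement is clear. The coefficients of $\hat f=((x-1)^2-s^4)((x+1)^2-s^2)q$ differ from those of $f$ by $O(s^2)$, and $h_i\ge\min(|c_0|,|c_d|)$, which does not depend on $s$. Hence $\TBE(\hat X)=O(s^2)$.

Suppose that $\EMBE(\hat X)=o(s)$ along a sequence $s\to0$, and take $\tilde f$ as in Definition~\ref{def:embe}. Then $\tilde x_j=\hat x_j+o(s)$, so the factored form of $\tilde f$ gives
$$\tilde f(1)=o(s^2),\qquad\tilde f(-1)=-\bigl(4q(1)+o(1)\bigr)s^2.$$
But $\tilde f(1)-\tilde f(-1)=2\sum_{i\text{ odd}}\tilde c_i=O(s^3)$, because $c_i=s^3$ for odd $i$. This is a contradiction.
\end{proof}

Taking $q=1$ and $s=\sqrt u$, we obtain quartics with $\TBE(\hat X)=O(u)$ and $\EMBE(\hat X)\ge\gamma\sqrt u$. The exact and approximate roots have moduli tending to $1$, and the tropical roots (on the multiplicative scale) tend to $2^{\pm1/2}$. So the assumptions of \cite{TTV} on orders of magnitude hold, and the conjecture made there is false.

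\begin{remark}
The dominance factor in Theorem~\ref{thm:second} has to depend on $d$. For $n\ge3$, let
$$g(y)=y^{n+1}+1-\tfrac2n(y+y^2+\cdots+y^n).$$
Then $g(1)=g'(1)=0$ and $g''(1)=(n+1)(n+2)/3\ne0$, so Proposition~\ref{prop:counter} applies to $p=g(x^2)$, of degree $d=2n+2$. The real function $e^{-\sqrt{-1}(n+1)\varphi/2}g(e^{\sqrt{-1}\varphi})$ takes the value $(-1)^k(2+2/n)$ at $\varphi=2\pi k/(n+1)$ for $k=1,\ldots,n$. Hence the other $n-1$ roots of $g$ also lie on the unit circle. As $s\to0$, at every root of $f$ the first and last terms have moduli tending to $1$, and all other terms have modulus at most $2/n+o(1)$. The converse therefore fails for any dominance factor larger than $4/(d-2)$ in these degrees.
\end{remark}

\section{Conclusion}
Once the tropical backward error is written in terms of the norms $\mu_t$, the middle arrow of \eqref{eq:diagram} follows from $d$ divisions by a linear factor, for every polynomial with nonzero coefficients. For well-conditioned roots, its converse follows from a first order estimate on a circle. From degree four on there are polynomials for which the converse needs such a restriction, so the two measures are not equivalent in general.

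\end{document}
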